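# Time Delay in Weakly Damped Oscillators: The Onset and the Entropy of Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper treats the oscillator $\ddot y+a\dot y+\tilde a\dot y(t-\tau)+h(y)=0$, with the delayed swing equation as the main example. Let $h$ be analytic with a nondegenerate, non-isochronous center, and consider the motions that stay inside a fixed closed orbit of its potential well. Their topological entropy is zero for every delay if $\tilde a\le a$. For each fixed ratio $\tilde a/a>1$ and all sufficiently small $a$, it is zero for $\tau\le ca^{-1/2}$, and it lies between $c\sqrt a$ and $C\sqrt a$ for every $\tau\ge Ca^{-1/2}$. The constants depend on neither $a$ nor $\tau$. The lower bound comes from a general criterion for oscillators with one degree of freedom and weak delayed feedback, which involves only the frequency and one averaged function. The criterion also shows that the hard Duffing oscillator has compact invariant sets of arbitrarily large entropy for all $\tilde a>a>0$ and all $\tau>0$. The proofs use no computer assistance. The chaotic sets are not claimed to be attracting.

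> **When delayed damping outweighs undelayed damping, an equilibrium can lose and regain stability as the delay grows. For weakly damped nonlinear oscillators, the same threshold is shown to decide whether chaos can occur in the potential well. Chaos needs a delay of the order of the inverse square root of the damping. It is then present for every longer delay, including those at which the equilibrium is stable.**

## I. Introduction

A controller that is meant to damp an oscillator acts on a velocity measured some time ago. With plant damping $a>0$, controller gain $\tilde a>0$ and delay $\tau>0$, the closed loop reads
$$\ddot y(t)+a\dot y(t)+\tilde a\dot y(t-\tau)+h(y(t))=0.\tag{1}$$
For $h(y)=\sin y-w$ this is the delayed swing equation, used by Schäfer et al. [1] to model a power grid whose consumers react to the frequency.

Cooke and Grossman [2] showed that the linearization switches stability with growing delay if $\tilde a>a$. Scholl, Gröll and Hagenmeyer [3] determined the type of the resulting Hopf bifurcations. For the swing equation they also found tori and repeated period doublings numerically, and left open whether the doublings end in a non-periodic limit set. Their findings raise three questions about the class (1). Which of these oscillators does the delay make chaotic? How much delay is needed? How strong is the chaos?

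We answer these questions for weak damping, up to constant factors (Theorem III.2). Fix a compact part of a non-isochronous analytic potential well and the ratio $\tilde a/a$, and let $a$ be small. Then positive topological entropy occurs for some delay exactly if $\tilde a>a$. It first occurs at a delay of order $a^{-1/2}$. For every $\tau\ge Ca^{-1/2}$, however large, the entropy has order $\sqrt a$. The main step is Theorem III.1, a criterion for general weak delayed perturbations of an integrable oscillator.

Earlier proofs of chaos in delay equations mostly concern feedback functions built for the purpose, or particular parameter values [4, 5]. Hénot, Lessard and Mireles James [6] recently gave a computer-assisted proof for the Mackey–Glass equation near one parameter point. That the entropy hardly depends on a long delay was observed numerically by Farmer [7]. Periodic orbits are better understood. Their number grows with the delay [8], and Fiedler et al. [9] found infinitely many stable ones in a Duffing oscillator with delayed restoring force, using the same square-root scaling of the delay. We know of no earlier criterion for chaos that covers a class like (1) uniformly in the delay.

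Several ideas are borrowed. Delayed phase equations are familiar from laser physics [10]. The reading of a long delay interval as a space variable is taken from [11], and the role of instantaneous instability from [12]. Single excursions are constructed by the Melnikov method in the form of [13], and their decay is an instance of diffusion with an irrelevant nonlinearity [14]. Steering neutral directions by the choice of an itinerary is the idea behind blenders [15]. The short-delay argument is Ryabov's [16], in an adapted metric.

Section II excludes chaos in two regimes and bounds the entropy from above. Section III states the criterion and applies it. The Appendix proves the criterion.

### A. Notation and Preliminaries

An *entire solution* is defined for all $t\in\mathbb R$. A *compact invariant set* is a shift-invariant set $\Lambda$ of entire solutions that is compact under locally uniform convergence. Let $n(\eta,S)$ be the largest number of its elements such that any two differ by at least $\eta$ at some time in $[0,S]$. The *topological entropy* is
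$$\operatorname{ent}\Lambda=\lim_{\eta\to0}\limsup_{S\to\infty}S^{-1}\log n(\eta,S).$$
By the variational principle, it is the supremum of the entropies of the invariant probability measures [17]. Recurrent orbits of a planar Lipschitz vector field are stationary or periodic, so such a field has entropy zero on compact invariant sets.

Let $h$ be real analytic with $h(y_e)=0<h'(y_e)$, and put $H=\dot y^2/2+\int_{y_e}^yh$. Let $\mathcal D$ be the closed disc bounded by a closed orbit of $\ddot y+h(y)=0$ that encloses $(y_e,0)$ and no other equilibrium. On $\mathcal D$ there is a smooth coordinate $\zeta=\sqrt{2I}\,\mathrm e^{\mathrm i\theta}$ in which the undamped equation reads $\dot\zeta=\mathrm i\omega(I)\zeta$, with $\omega=\mathrm dH/\mathrm dI>0$ analytic. The center is *non-isochronous* if $\omega$ is not constant. The entire solutions of (1) with $(y,\dot y)\in\mathcal D$ form a compact invariant set $\Lambda(\mathcal D)$.

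We write $k=\tilde a/a$. A subscript $\tau$ denotes evaluation at $t-\tau$. The letters $c,C$ denote positive constants that may change from line to line.

## II. Basic Analysis

### A. Prevalent Undelayed Damping

**Proposition II.1 (No Chaos for $\tilde a\le a$).** If $\tilde a\le a$, every compact invariant set of (1) with $y\in\mathbb R$ has entropy zero, for every $\tau$.

*Proof.* The functional $V=H+\frac a2\int_{t-\tau}^t\dot y^2$ satisfies
$$\dot V=-\frac{(a\dot y+\tilde a\dot y_\tau)^2}{2a}-\frac{a^2-\tilde a^2}{2a}\,\dot y_\tau^2 .$$
The mean of $\dot V$ vanishes for every invariant measure. Hence $a\dot y+\tilde a\dot y_\tau=0$ on the support of the measure, where (1) reduces to the planar equation $\ddot y+h(y)=0$. ∎

### B. Entropy Bound and Short Delays

**Proposition II.2 (Upper Bounds).** Fix $\mathcal D$ and $k$. There are $c,C$ such that, for $0<a\le1$:

(a) $\operatorname{ent}\Lambda(\mathcal D)\le C\sqrt a$ for every $\tau$;

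(b) $\operatorname{ent}\Lambda(\mathcal D)=0$ if $\tau\le ca^{-1/2}$.

*Proof.* Equation (1) gives $\dot\zeta=\mathrm i\omega(I)\zeta+aG_1(\zeta,\zeta_\tau)$ and $\dot I=aG_2(\zeta,\zeta_\tau)$ with Lipschitz functions $G_1,G_2$. For two solutions put
$$\varrho=|\zeta-\hat\zeta|+a^{-1/2}|I-\hat I|.$$
The term $\mathrm i\omega(I)(\zeta-\hat\zeta)$ does not change $|\zeta-\hat\zeta|$. Therefore, almost everywhere,
$$|\dot\varrho|\le\mu(\varrho+\varrho_\tau),\qquad \mu=C\sqrt a.\tag{2}$$

(a) Suppose a subset of $\Lambda(\mathcal D)$ has $\varrho$-diameter at most $\eta$ at each time in $[-\tau,t]$, and at most $\eta/4$ at time $t$. For $t=0$, finitely many such subsets cover $\Lambda(\mathcal D)$. By (2), the diameter stays below $\eta$ until $t+1/(4\mu)$. Since $\varrho$ is a norm distance in $\mathbb R^3$, the subset then splits into at most $17^3$ parts of diameter at most $\eta/4$. Repeating this gives entropy at most $12\mu\log17$.

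(b) Let $\mu\tau\le1/8$ and $S=\sup_{t\le0}\mathrm e^{t/\tau}\varrho(t)<\infty$. Integrating (2) backward gives $S\le\varrho(0)+\mu\tau(1+\mathrm e)S$, so $S\le2\varrho(0)$. Thus $\zeta(t-\tau)$ is a Lipschitz function of $\zeta(t)$ on $\Lambda(\mathcal D)$. After a Lipschitz extension, all these solutions solve one planar equation. ∎

## III. Chaos Analysis

### A. A Criterion for a General Class of Systems

Consider a weakly perturbed oscillator in action-angle variables,
$$\dot\theta=\omega(I)+\varepsilon Q(\theta,I,\theta_\tau,I_\tau,\varepsilon),\qquad 
\dot I=\varepsilon P(\theta,I,\theta_\tau,I_\tau,\varepsilon),\tag{3}$$
with $\theta\in\mathbb R/2\pi\mathbb Z$ and smooth $\omega,P,Q$. Fix $I_0$ with $\omega(I_0)\,\omega'(I_0)\ne0$. The mean gain of action at phase lag $\varphi$ is
$$M(\varphi)=\frac1{2\pi}\int_0^{2\pi}P(\theta,I_0,\theta-\varphi,I_0,0)\,\mathrm d\theta .$$

**Definition III.1 (Loop Condition).** The *loop condition* holds at $I_0$ if, for some $\varphi_*$, some $\kappa>0$ and one choice of the sign, the function
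$$g(u)=\pm\kappa^{-2}\omega'(I_0)M(\varphi_*\pm u)$$
has the following properties.

1. $g(0)=0$ and $g'(0)=1$.
2. The equation $u''=g(u)$ has an even solution $q>0$ with $q(\pm\infty)=0$.
3. There is a compact interval $J$, with $0$ in its interior and $g'>0$ in its interior, such that $g$ maps a neighborhood of $[0,\max q]$ into $g(J)$.

**Theorem III.1 (Chaos for All Long Delays).** Assume $\omega(I_0)\omega'(I_0)\neq0$ and the loop condition. There are $\varepsilon_0,c,C>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and every $\tau\ge C\varepsilon^{-1/2}$, the entire solutions of (3) with $|I-I_0|\le C\sqrt\varepsilon$ have entropy at least $c\sqrt\varepsilon$.

*Proof.* See the Appendix. ∎

**Remark III.1 (Mechanism).** After averaging, the phase obeys $x''(s)=g(x(s)-x(s-T))$. The phase lag can rest near the saddle $0$ or make one excursion along $q$, which we call a *pulse*. From one delay interval to the next, the bump left by a pulse spreads like heat. A new pulse can be placed where the third derivative of this profile has a simple zero.

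For long delays the phase has arbitrarily many nearly neutral modes, in which the averaging error accumulates. We use the pulses as the actuator of a feedback law that keeps these modes bounded and leaves some pulses free to choose. The feedback law only selects among solutions. Equation (3) is never modified.

**Lemma III.1 (Sufficient Conditions).** The loop condition holds in each of the following cases.

(a) $M$ takes both signs, has nonzero mean, and has exactly two critical points per period.

(b) As a function of $(I,\varphi)$, $M$ satisfies $M=M_\varphi=0$ and $M_IM_{\varphi\varphi}\ne0$ at a point $(I_1,\varphi_1)$, and $I_0$ is sufficiently close to $I_1$ on the side where $M$ has two zeros near $\varphi_1$.

*Proof.* (a) Let $\varphi_*$ be the zero at which $\omega'(I_0)M$ increases, and choose the sign so that $g$ has negative mean. Then $\int_0^ug$ has a first zero in $(0,2\pi)$, and $g<0$ there. This gives $q$. Let $J$ be the increasing branch from the minimum to the maximum of $g$.

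(b) Choose $\varphi_*$ near $\varphi_1$ in the same way, and the sign so that the nearby critical point $u_c$ of $g$ is positive. As $I_0\to I_1$, we have $g(u_cv)/u_c\to v-v^2/2$ locally in $C^2$. Hence $q$ exists, $\max q/u_c\to3$, and $J=[-3u_c,u_c]$ is suitable. ∎

### B. Oscillators with Delayed Damping

Along an undamped periodic orbit write $\dot y=v(\theta)$, and let
$$R(\varphi)=\frac1{2\pi}\int_0^{2\pi}v(\theta)v(\theta-\varphi)\,\mathrm d\theta .$$

**Theorem III.2 (Onset and Entropy of Chaos).** Let $h$ be analytic with $h(y_e)=0<h'(y_e)$, let the center be non-isochronous, and let $\mathcal D$ be any disc as in Section I A.

(i) If $\tilde a\le a$, then $\operatorname{ent}\Lambda(\mathcal D)=0$ for every $\tau$.

(ii) For each $k>1$ there are $a_0,c,C>0$ such that, for $0<a\le a_0$ and $\tilde a=ka$,
$$\operatorname{ent}\Lambda(\mathcal D)=0\quad\text{if }\tau\le ca^{-1/2},$$
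$$c\sqrt a\le\operatorname{ent}\Lambda(\mathcal D)\le C\sqrt a\quad\text{if }\tau\ge Ca^{-1/2}.$$

*Proof.* By Section II, only the lower bound remains. Since $\dot H=-a(\dot y^2+k\dot y\dot y_\tau)$, equation (1) has the form (3) with $\varepsilon=a$ and
$$\omega(I_0)M(\varphi)=-R(0)-kR(\varphi).$$
The mean of $v$ is zero, so the mean of $R$ is zero and that of $M$ is not. As $I_0\to0$, we have $R/R(0)\to\cos$ in $C^2$. Since $k>1$, Lemma III.1(a) applies for small $I_0$. As $\omega$ is analytic and not constant, $I_0$ can be chosen arbitrarily small with $\omega'(I_0)\ne0$. Theorem III.1 gives the claim. ∎

**Corollary III.1 (Swing Equation).** Let $h(y)=\sin y-w$.

(a) Theorem III.2 holds for every fixed $w\in(0,1)$. For fixed $k>1$ and $a\to0$, the equilibrium $y_e=\arcsin w$ is asymptotically stable on a number of delay intervals of order $1/a$. On all but $O(a^{-1/2})$ of them, it coexists with chaos in the prescribed disc $\mathcal D$.

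(b) Fix any $k>0$ and $w_1>4/\pi$, and let $w=w_1a$. For small $a$ and every $\tau\ge Ca^{-1/2}$, there is a compact invariant set of rotating solutions, with $y$ taken modulo $2\pi$, whose entropy is at least $c\sqrt a$.

*Proof.* (a) The period tends to infinity at the separatrix, so the center is non-isochronous. Put $\beta=\arccos(-1/k)$ and
$$\omega_{1,2}=\pm\tfrac a2\sqrt{k^2-1}+\sqrt{h'(y_e)+\tfrac{a^2}4(k^2-1)}.$$
By [3, Proposition II.1], the stability intervals after the first are the nonempty ones among $\big((2\pi n-\beta)/\omega_2,\,(2\pi n+\beta)/\omega_1\big)$, $n\ge1$. Such an interval is nonempty exactly if $2\pi na\sqrt{k^2-1}<\beta(\omega_1+\omega_2)$. Only $O(a^{-1/2})$ of them begin below $Ca^{-1/2}$.

(b) On the forward rotations of $\ddot y+\sin y=0$ we have $\omega\omega'\ne0$ and $\omega M=w_1\omega-R(0)-kR(\varphi)$. The function $v$ can be taken even and strictly decreasing on $(0,\pi)$. Hence, for $0<\varphi<\pi$,
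$$2\pi R'(\varphi)=\int_0^\pi v'(\theta)\,[v(\theta-\varphi)-v(\theta+\varphi)]\,\mathrm d\theta<0 .$$
So $M$ has exactly two critical points, and its maximum is $M(\pi)$. This maximum tends to $w_1-4/\pi>0$ at the separatrix and is negative at high energy. Slightly below the first energy at which it vanishes, it is positive while the mean of $M$ is negative. Lemma III.1(a) applies. ∎

For a hard spring, large amplitude supplies the small parameter. No smallness of the damping and no lower bound on the delay are then needed.

**Corollary III.2 (Duffing Oscillator).** Let $h(y)=h_1y+y^3$ with $h_1\in\mathbb R$, and let $a,\tilde a,\tau>0$ be arbitrary. If $\tilde a\le a$, all compact invariant sets have entropy zero. If $\tilde a>a$, there are compact invariant sets of arbitrarily large entropy.

*Proof.* The first claim is Proposition II.1. For the second, $y(t)=\varepsilon^{-1}Y(t/\varepsilon)$ transforms (1) into
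$$Y''+Y^3=-\varepsilon\big(aY'+\tilde aY'(\cdot-\tau/\varepsilon)+\varepsilon h_1Y\big).$$
Thus $M$ is a negative multiple of $aR(0)+\tilde aR(\varphi)$. It has nonzero mean, and it changes sign because $R(\pi)=-R(0)$. The frequency is proportional to the amplitude, so $\omega\omega'\ne0$.

The unperturbed solution is the Jacobi function $\operatorname{cn}$ of modulus $1/\sqrt2$. Its Fourier coefficients are proportional to $\operatorname{sech}(n\pi/2)$ for odd $n$. Therefore $R'$ is proportional to $\sum_{n\text{ odd}}n^3\operatorname{sech}^2(n\pi/2)\sin n\varphi$. This sum vanishes only where $\sin\varphi$ does, because $|\sin n\varphi|\le n|\sin\varphi|$ and
$$\sum_{n=3,5,\dots}n^4\operatorname{sech}^2(n\pi/2)<0.03<\operatorname{sech}^2(\pi/2).$$
The delay $\tau/\varepsilon$ exceeds $C\varepsilon^{-1/2}$ for small $\varepsilon$. In the original time, Theorem III.1 gives entropy at least $c\,\varepsilon^{-1/2}$. ∎

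## IV. Conclusions

For weakly damped, non-isochronous analytic oscillators, the threshold $\tilde a=a$ for stability switching is also the threshold for chaos in the potential well. At a fixed ratio $\tilde a/a>1$, chaos begins at delays of order $a^{-1/2}$, long before the last stability switch at delays of order $a^{-1}$. Its entropy has order $\sqrt a$ for all longer delays.

The constants are not explicit, and the range between $ca^{-1/2}$ and $Ca^{-1/2}$ is not resolved. In particular, the results do not decide whether the specific period doubling sequence computed in [3] is infinite, nor whether a chaotic attractor exists.

## Appendix: Proof of Theorem III.1

Constants are chosen in this order: those of Lemmas A.2 and A.3, then a large integer $L$, then a small $\eta$. Finally $\varepsilon$ is taken small and $\sqrt\varepsilon\,\tau$ large. Until Part 7, the constants $c,C$ and those in $O(\cdot)$ are independent of $L$ and of everything chosen after it. The constant $C_L$ may depend on $L$.

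### 1. Slow Variables

Put $m=\lfloor\kappa\sqrt\varepsilon\,\tau/L\rfloor$, $T=mL$ and $\nu=T/\tau$. Choose $\Omega$ with $\Omega\tau\equiv\varphi_*\pmod{2\pi}$ and $|\Omega-\omega(I_0)|\le\pi/\tau$. With the sign from Definition III.1, substitute
$$s=\nu t,\qquad\theta=\Omega t\pm x,\qquad\omega(I)=\Omega\pm\nu p .$$
For $z=(x,p)$, system (3) becomes
$$z'=F(s,z(s),z(s-T)),\qquad F=\big(p\pm\varepsilon Q/\nu,\ \pm\varepsilon\omega'(I)P/\nu^2\big).\tag{A1}$$

By *the limit* we mean $\varepsilon\to0$ and $m\to\infty$ at fixed $L$, with no relation between the two rates. Restrict both values of $p$ to $|p|\le2L^3$. In the limit $I\to I_0$ and $\varepsilon/\nu^2\to\kappa^{-2}$. So $F$ is uniformly $C^2$ in its last two arguments. In that norm it differs by $o(1)$ from a function that is periodic in $s$, with period tending to zero and mean $(p,\,g(x-x(s-T)))$.

Replace $z(s-T)$ by a given input on an interval of length $L$. The averaging theorem [18], applied to the resulting ordinary equation and its variational equation, gives the following. For inputs with a common Lipschitz bound, the solutions and their derivatives with respect to the initial value converge uniformly to those of the averaged equation. Changing the input by $\eta$ in the maximum norm changes both by at most $C_L\eta$.

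We regard consecutive delay intervals as *rows* $x_n$, each defined on $\mathbb R$. The averaged equation then reads
$$x_n''=g(u_n),\qquad u_n=x_n-x_{n-1}.\tag{A2}$$
Let $r(u)=u-g(u)$, so that $|r(u)|\le Cu^2$. Let $K(s)=\frac12\mathrm e^{-|s|}$, with convolution powers $K^l$. For bounded rows, (A2) is equivalent to $x_n=K*(x_{n-1}+r(u_n))$. Since $K^l-K^{l-1}=\partial^2K^l$, we obtain
$$x_n=K^n*x_0+\sum_{l=1}^nK^{n-l+1}*r(u_l),\tag{A3}$$
$$u_n=\partial^2K^n*x_0+K*r(u_n)+\sum_{l=1}^{n-1}\partial^2K^{n-l+1}*r(u_l).\tag{A4}$$

From now on $t$ denotes the row number divided by $L^2$, and $k$ an order of differentiation. Put $\langle l,s\rangle=1+\sqrt l+|s|$. Let $\Gamma_t(\xi)=(4\pi t)^{-1/2}\mathrm e^{-\xi^2/4t}$, and $\Gamma_t=0$ for $t\le0$.

**Lemma A.1 (Kernels).** Let $G_l=\partial^k(\phi*K^l)$, where $(\phi,k)$ is $(\delta,0)$, $(\delta,2)$, $(q,3)$ or $(q,4)$, and $\delta$ is the Dirac mass. Let $l\ge1$, and $l\ge2$ in the second case.

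(a) $|G_l(s)|\le Cl^{-(k+1)/2}\mathrm e^{-|s|/(2\sqrt l)}$.

(b) As $L\to\infty$, $L^{k+1}G_l(s)-(\int\phi)\,\partial^k\Gamma_{l/L^2}(s/L)\to0$ uniformly for $\langle l,s\rangle\ge cL$ and $l\le2L^2$. There both terms are $O(\mathrm e^{-|s|/6L})$.

(c) $\sum_{l=0}^n\int\langle n-l,s-s'\rangle^{-3}\langle l,s'\rangle^{-4}\,\mathrm ds'\le C\langle n,s\rangle^{-3}$.

*Proof.* The Fourier transform of $G_l$ is $(\mathrm i\lambda)^k\hat\phi(\lambda)(1+\lambda^2)^{-l}$. All derivatives of $q$ are $O(\mathrm e^{-|s|})$, so $\hat q$ decays rapidly in the strip $|\operatorname{Im}\lambda|\le\frac12$. Shifting the contour to $\operatorname{Im}\lambda=\pm1/(2\sqrt l)$ gives (a).

If $l/L^2$ is bounded below, (b) follows by rescaling $\lambda$ and dominated convergence. If $l/L^2$ is small, both terms are small, the first by (a).

For (c), put $\rho=\langle n,s\rangle$. One of the two brackets is at least $\rho/2$, and the set $\{\langle l,s'\rangle\le\rho\}$ has measure $O(\rho^3)$. The region where the first bracket is at least $\rho/2$ contributes $O(\rho^{-3})$. The rest contributes $O(\rho^{-4}\log(2+\rho))$. ∎

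### 2. A Single Pulse

Choose $b_0\in(0,1]$ with $g(u)/u\ge b_0$ on $J$. For continuous $f$ with values in $g(J)$, the endpoints of $J$ are sub- and supersolutions of
$$u''=g(u)-f.\tag{A5}$$
Hence (A5) has a $J$-valued solution on $\mathbb R$.

This solution is unique. If a difference of two solutions had a positive supremum, its second derivative would be bounded below by a positive number wherever it is near that supremum. This is impossible for a bounded function. The same argument gives a comparison principle: for bounded solutions of (A2) with $u_n,\hat u_n\in J$, the inequality $\hat x_{n-1}\le x_{n-1}$ implies $\hat x_n\le x_n$.

**Lemma A.2 (Decay of a Pulse).** Let $\psi_0=U_0=q$. For $n\ge1$ let $\psi_n''=g(U_n)$ with $U_n=\psi_n-\psi_{n-1}\in J$. Then
$$|U_n(s)|\le C\langle n,s\rangle^{-3},\qquad A:=\sum_{n\ge0}\int r(U_n)>0 .$$

*Proof. Tails.* By comparison, $\psi_n\ge0$. Write $\psi_n''=b(s)(\psi_n-\psi_{n-1})$ with $b\ge b_0$. For $\mu^2\le b_0/2$, the functions $C(1-\mu^2/b_0)^{-n}\mathrm e^{\pm\mu s}$ are supersolutions of this recursion. Taking $\mu^2=b_0/(2n+2)$ gives
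$$\psi_n+|U_n|\le C\mathrm e^{-c|s|/\sqrt{n+1}}.\tag{A6}$$
This also justifies the integrations by parts below.

*Mass.* Put $W_n=\|\psi_n'\|_2^2$ and $A_n=\int\psi_n$. Multiplying the equation by $U_n$ gives
$$2b_0\|U_n\|_2^2\le W_{n-1}-W_n .\tag{A7}$$
Since $\int g(U_n)=0$, we have $A_0=\int r(U_0)$ and $A_n-A_{n-1}=\int r(U_n)$. So $A_n\to A$ and $|A_n-A_0|\le CW_0$. The same estimate for the initial row $\lambda q$, with $\lambda>0$ small, gives a limiting mass of at least $\lambda A_0-C\lambda^2W_0>0$. By comparison, $A>0$.

*Decay.* The Gagliardo–Nirenberg inequality $\|\psi'\|_2\le C\|\psi\|_1^{2/5}\|\psi''\|_2^{3/5}$ and (A7) give $W_n^{5/3}\le C(W_{n-1}-W_n)$. Hence $W_n^{-2/3}-W_{n-1}^{-2/3}\ge c$, and $W_n\le Cn^{-3/2}$.

Multiplying $U_n''=g(U_n)-g(U_{n-1})$ by $g(U_n)$ shows that $\|g(U_n)\|_2$ is nonincreasing. Summing (A7) from $n/2$ to $n$ therefore gives $\|U_n\|_2\le Cn^{-5/4}$. The same bound follows for $\|U_n''\|_2$, and then for $\|U_n\|_\infty$.

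A geometric mean with (A6), with weights $4/5$ and $1/5$, gives $|U_n|\le C\langle n,s\rangle^{-2}$. Formula (A4), started from $\psi_{-1}=0$, and Lemma A.1(a),(c) improve the exponent to $3$. ∎

Put $B_1=4\sup_{n,s}\langle n,s\rangle^3|g(U_n(s))|$.

### 3. A Feedback Law for the Heat Equation

On the scale $\xi=s/L$, $X=Lx/A$, a pulse will act as a unit point source. Define
$$\Pi_t(\xi)=2\sum_{l\ge1}\frac{\mathrm e^{-4\pi^2l^2(t+1/2)}}{1-\mathrm e^{-4\pi^2l^2}}\cos2\pi l\xi .$$
Then $\Pi_t=\Gamma_t*\Pi_0$ for $t>0$, and $\Pi_t'''(j)=0<\Pi_t''''(j)$ for $j\in\mathbb Z$. Moreover,
$$\Pi_1+\sum_j\Gamma_{1/2}(\cdot-j)=\Pi_0+1.\tag{A8}$$
For a function $Y$ with $|Y|\le B+1$ and pulses $(t_i,\xi_i)$, put
$$X(t,\xi)=N\Pi_t(\xi)+(\Gamma_t*Y)(\xi)+\sum_i\Gamma_{t-t_i}(\xi-\xi_i).\tag{A9}$$
*Column* $j$ is the interval $|\xi-j|\le\frac12$, and $\bar Y_j$ is the mean of $Y$ over it. Each column follows this *schedule*, in which a pulse may lie anywhere in its *target*.

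1. At $t=\frac14$ there may be an *optional pulse*, with target $|\xi-j|\le N^{-1/2}$.
2. At $t=\frac12$ there is a *scout pulse*, with the same target. If it lies at $\xi_*$, put $\rho=|\xi_*-j|+1/N$.
3. There follow $N_j$ *cluster pulses*, where $|N_j-N+\bar Y_j|\le2$. The $l$-th has target $|\xi-j|\le2/N+l/N^2$. The first comes at $t=\frac12+\rho^2/6$, and the $(l+1)$-th comes a time $\vartheta_l$ after the $l$-th.

**Lemma A.3 (Feedback Law).** There are $B>0$, an integer $N\ge\max(B+4,100)$, times $\vartheta_1,\dots,\vartheta_{2N}>0$ with sum at most $1/N$, and $c_0>0$ with the following properties.

(a) Suppose a pulse is due in column $j$ at time $t$. Let (A9) contain all earlier pulses of this column and any of the scheduled pulses of the other columns. Then the target contains an interval on which $|\partial_\xi^4X(t,\cdot)|\ge c_0$, and at whose ends $\partial_\xi^3X(t,\cdot)$ has opposite signs and modulus at least $c_0$.

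(b) If (A9) contains all pulses, then $|X(1,\cdot)-N-N\Pi_0|\le B-1$.

*Proof.* In this proof, $c$ and the constants in $O(\cdot)$ are absolute.

(b) A column has at most $2N$ cluster pulses, each within $O(1/N)$ of $(\frac12,j)$. Hence, by (A8),
$$X(1,\cdot)-N-N\Pi_0=(\Gamma_1-\Gamma_{1/2})*Y+\Gamma_{1/2}*\Big(Y-\sum_j\bar Y_j\delta_j\Big)+O(1).$$
Since $\Gamma_1\ge\Gamma_{1/2}/\sqrt2$, we have $\|\Gamma_1-\Gamma_{1/2}\|_1\le2-\sqrt2$. The last bracket has a primitive bounded by $\|Y\|_\infty/2$, and $\|\Gamma_{1/2}'\|_1=2/\sqrt{2\pi}$. The right side is therefore at most $0.99(B+1)+O(1)$ in modulus. This fixes $B$, independently of $N$.

(a) For the optional pulse and the scout, $X=N\Pi_t+O(B+1)$ in $C^4$. For large $N$ the whole target is suitable.

At the time of the first cluster pulse, $X=\Gamma_{\rho^2/6}(\cdot-\xi_*)+O(N)$ in $C^4$ on $|\xi-j|\le\frac14$. The third derivative of this Gaussian has simple zeros at $\xi_*\pm\rho$, and one of them lies at distance $1/N$ from $j$. Note that $1/N\le\rho\le2N^{-1/2}$. On an interval of radius $c/N$ about that zero, the fourth derivative has modulus at least $c\rho^{-5}\ge cN^{5/2}$. At the ends, the third derivative has modulus at least $cN^{3/2}$. Both dominate $O(N)$. This fixes $N$.

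Put $\vartheta_0=1/(6N^2)$, and let the $l$-th cluster pulse lie at $\xi_l$. When the next one is due,
$$X=\Gamma_{\vartheta_l}(\cdot-\xi_l)+O(N\vartheta_{l-1}^{-5/2})$$
in the same norm. The third derivative of this Gaussian has a simple zero at $\xi_l$. Choose $\vartheta_l\le N^{-4}$ successively so small that the Gaussian dominates on the interval of radius $c\sqrt{\vartheta_l}$ about $\xi_l$. This interval lies in the target. ∎

### 4. Cells

*Cell* $i$ is the interval $iL+\mathcal C$, which we identify with $\mathcal C=[-L/2,L/2]$. Its *round* is $\lfloor i/m\rfloor$ and its *column* is $i\bmod m$. *Epoch* $E\ge0$ consists of the $L^2$ rounds beginning with round $EL^2$. Round $-1$ carries the initial function $(\chi,\chi')$, where $\chi(s)=AN\Pi_0(s/L)/L$.

Prescribe an arbitrary *bit* for each column and epoch, which decides on the optional pulse. Every column follows the schedule in every epoch. A pulse due at time $t$ makes the cell in round $EL^2+\lfloor tL^2\rfloor$ a *firing* cell. The other cells are *quiet*. A firing cell will receive a *position* $\sigma$ with $\sigma/L$ in the target, taken with $j=0$. In particular $|\sigma|\le L/4$.

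If the latest firing cell of the same column lies $n\ge0$ rounds back and has position $\sigma$, a cell has the *weight*
$$d(s)=\min\big(L,\langle n,s-\sigma\rangle\big).$$
If there is no such firing cell, $d=L$. For cell $i$, let $d_-$ be the weight of cell $i-m$. In quiet cells $d_-\le d\le2d_-$, and in firing cells $d_-\ge cL$.

A *datum* for cell $i\ge0$ is a function $\bar x\in C^2(\mathcal C)$, meant to approximate $x$ on cell $i-m$. Put $f=\bar x''$ and $c_1=c_0A\|q\|_1/2$. The datum is *admissible* if the following hold.

**(D1)** $|\bar x'|\le L^3$, $\operatorname{Lip}f\le L^3$, $f$ has values in $g(J)$, and $|f|\le B_1d_-^{-2.8}$.

**(D2)** For a firing cell, the datum includes an interval $[\sigma_-,\sigma_+]$ contained in $L$ times the target. The function
$$D(\sigma)=\int_{\mathcal C}q'(s-\sigma)f(s)\,\mathrm ds$$
satisfies $|D'|\ge c_1L^{-5}$ on this interval. The values $D(\sigma_\pm)$ have opposite signs and modulus at least $c_1L^{-4}$.

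**(D3)** In round $EL^2$, the function $Y(\xi)=L\bar x(L\xi)/A-EN-N\Pi_0(\xi)$ satisfies $|Y|\le B$. The column then fires $N-\lfloor\bar Y\rfloor$ cluster pulses in this epoch.

Put $\gamma=L^{-2.6}$. For $|\alpha|,|\beta|\le\gamma$ we impose the boundary conditions
$$(u-u')(-L/2)=2\alpha,\qquad(u+u')(L/2)=2\beta.\tag{A10}$$
The *outputs* are $\alpha^+=\frac12(u-u')(L/2)$ and $\beta^-=\frac12(u+u')(-L/2)$. Write $q_\sigma=q(\cdot-\sigma)$.

**Lemma A.4 (Cell Problem).** For large $L$ and every admissible datum, problem (A5), (A10) has a solution $u$ whose linearized boundary value problem is invertible. It depends continuously on the datum and smoothly on $(\alpha,\beta)$. Moreover:

(a) $|u|\le Cd^{-2.6}$. In a quiet cell, $u$ lies in the interior of $J$. In a firing cell, $|u-q_\sigma|\le L^{-0.1}$ for a position $\sigma\in[\sigma_-,\sigma_+]$ that depends only on the datum.

(b) The outputs are $O(L^{-2.8})$, and their derivatives with respect to $(\alpha,\beta)$ are $O(\gamma)$.

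*Proof. Quiet cells.* The endpoints of $J$ are sub- and supersolutions. The resulting solution lies in the interior of $J$ by the strong maximum principle. Since $g'(u)>0$, it is unique in $J$, the linearization is invertible, and $|\partial_\alpha u|,|\partial_\beta u|\le2$. Writing $g(u)=b(s)u$ with $b\ge b_0$, the maximum principle gives
$$|u(s)|\le2\gamma+\frac1{2\sqrt{b_0}}\int_{\mathcal C}\mathrm e^{-\sqrt{b_0}|s-s'|}|f(s')|\,\mathrm ds'.$$
This proves (a), because $d\ge1$ is $1$-Lipschitz.

*Firing cells.* Here $\|f\|_\infty=O(L^{-2.8})$. Extend $f$ to a function $\hat f$ on $\mathbb R$, by $2\alpha$ on the left and $2\beta$ on the right. The problem is equivalent to finding a bounded solution of
$$-u''+u=\hat f+1_{\mathcal C}\,r(u)\quad\text{on }\mathbb R.$$
For $u=q_\sigma+v$ with $\int q_\sigma'v=0$, this reads $-v''+g'(q_\sigma)v=\mathcal N$, where
$$\mathcal N=\hat f+1_{\mathcal C}\big[r(q_\sigma+v)-r(q_\sigma)-r'(q_\sigma)v\big]-1_{\mathbb R\setminus\mathcal C}\big[r(q_\sigma)+r'(q_\sigma)v\big].$$
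The operator on the left is Fredholm of index zero from $W^{2,\infty}$ to $L^\infty$. Its kernel is spanned by $q_\sigma'$, and its range is the annihilator of $q_\sigma'$. The last term of $\mathcal N$ is exponentially small in $L$.

Lyapunov–Schmidt reduction therefore gives $v$ with $v,\partial_\sigma v=O(\gamma)$ and $\partial_{\alpha,\beta}v=O(1)$. It leaves the scalar equation $\mathcal B:=\int q_\sigma'\mathcal N=0$, where
$$\mathcal B=D+O(\gamma^2),\qquad\partial_\sigma\mathcal B=D'+O(\gamma^2),\qquad\partial_{\alpha,\beta}\mathcal B=O(\gamma).$$
Since $\gamma^2=o(L^{-5})$, condition (D2) gives a unique zero $\sigma(\alpha,\beta)$ in $(\sigma_-,\sigma_+)$. It is simple, so the linearization is invertible. Also $\partial_{\alpha,\beta}\sigma=O(\gamma L^5)$, so this zero varies by $O(L^{-0.2})$. Claim (a) follows with the position $\sigma(0,0)$. Finally,
$$\partial_{\alpha,\beta}u=O(1)+O(\gamma L^5)\,(|q_\sigma'|+\gamma).$$

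*Outputs.* In both cases,
$$\alpha^+=\alpha\mathrm e^{-L}+\tfrac12\int_{\mathcal C}\mathrm e^{s-L/2}\big(f+r(u)\big)\,\mathrm ds,$$
and symmetrically for $\beta^-$. Within $L/8$ of the ends, we have $f=O(L^{-2.8})$, $u=O(\gamma)$ and $\partial_{\alpha,\beta}u=O(1)$. The rest of the cell contributes exponentially little. This proves (b). ∎

We now pass to the exact equation, with $L$ fixed. Modulo additive constants, the admissible data form a compact set. Apply the implicit function theorem to the shooting problem for (A10), using the averaging statement of Part 1. For every sufficiently small $\eta$, the following then holds sufficiently close to the limit.

Let $\bar x$ be admissible, let $\zeta$ be continuous with $\|\zeta-(\bar x,\bar x')\|_\infty\le\eta$, and let $|\alpha|,|\beta|\le\gamma$. Then $z'=F(s,z,\zeta(s))$ has a solution $Z(\zeta,\alpha,\beta)$ on the cell with these properties:

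- $Z-\zeta$, in place of $(u,u')$, satisfies (A10) and lies within $C_L\eta$ of the pair $(u,u')$ from Lemma A.4.
- $Z$ and the outputs of $Z-\zeta$ are $C_L$-Lipschitz in $(\zeta,\alpha,\beta)$.
- The outputs are bounded by $\gamma/2$ and are $\frac18$-Lipschitz in $(\alpha,\beta)$ for the maximum norm.

Fix $\eta\le L^{-3}$ so small that the first component $u$ of $Z-\zeta$ satisfies
$$|u|\le Cd^{-2.6},\qquad u\in J\ \text{(quiet cells)},\qquad|u-q_\sigma|\le2L^{-0.1}\ \text{(firing cells)}.\tag{A11}$$

### 5. Gluing

Cells are added one at a time. At *stage* $i$, cells $0,\dots,i$ have data, which are never changed later. The unknowns are $(\zeta_l,\alpha_l,\beta_l)_{0\le l\le i}$, with cell solutions $Z_l$. We seek a fixed point of
$$\zeta_l\leftarrow Z_{l-m},\qquad\alpha_l\leftarrow\alpha^+_{l-1},\qquad\beta_l\leftarrow\beta^-_{l+1}+1_{\{l=m-1\}}\,\beta_0^- .\tag{A12}$$
Here $Z_l=(\chi,\chi')$ for $l<0$, and $\alpha^+_{-1}=\beta^-_{i+1}=0$.

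At a fixed point, $Z-\zeta$ is continuous across every cell boundary except the one between cells $m-1$ and $m$. There $\zeta$ passes from the periodic initial function to $Z_0$, and jumps by $(0,\beta_0^-)$ in the coordinates $\frac12(x-p,\,x+p)$. The extra term in (A12) gives $Z-\zeta$ the opposite jump. By induction over the boundaries, $Z_0,\dots,Z_i$ join to a continuous solution of (A1).

Use the norm
$$\max_{l\le i}\ 2^{i-l}\max\big(2^{m/2}\|\zeta_l\|_\infty,\ |\alpha_l|,\ |\beta_l|\big).$$
The $\zeta$-components of (A12) have Lipschitz constant at most $2C_L2^{-m/2}$. The others have Lipschitz constant at most $3(\frac18+C_L2^{-m/2})$. So (A12) is a $\frac12$-contraction for large $m$. It also preserves the bounds $|\alpha_l|,|\beta_l|\le\gamma$.

Suppose stage $i-1$ is complete, and that:

**(∗)** there is an admissible datum $\bar x$ for cell $i$ with $\|Z_{i-m}-(\bar x,\bar x')\|_\infty\le\eta/2$.

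Extend the previous fixed point by $(\zeta_i,\alpha_i,\beta_i)=(Z_{i-m},0,0)$. The map of stage $i$ moves this point by at most $1$. In the ball of radius $2$ about it, $\zeta_l$ varies by at most $2^{1-m/2}2^{l-i}$. Summed over all stages, this is at most $2^{2-m/2}\le\eta/2$. So every $\zeta_l$ stays within $\eta$ of its datum, and stage $i$ has a fixed point in that ball.

If (∗) always holds, the stages converge to a solution of (A1) on a half-line, and (A11) holds on every cell.

### 6. Existence of Admissible Data

**Lemma A.5 (Continuation).** If $L$ is large, then sufficiently close to the limit, (∗) holds at every stage and for every choice of the bits.

*Proof.* In round $0$ we take the datum $\chi$, which is admissible because $\chi''=O(L^{-3})$. Suppose that, for fixed $L$, condition (∗) fails along a sequence tending to the limit, at cells $i\ge m$. Write the round of cell $i$ as $EL^2+n'$ with $L^2/8\le n'<9L^2/8$. If the round is smaller than $L^2/8$, take $E=0$ and call this the *start-up case*.

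*Step 1: limit rows.* Consider the solution of stage $i-1$ around the cells $i-m,i-2m,\dots$, back to the beginning of epoch $E$. Subtract $ENA/L$ from $x$. These pieces are uniformly bounded and uniformly Lipschitz, and their domains exhaust $\mathbb R$. Pass to a subsequence along which they converge locally uniformly, the positions converge, and the discrete information in each column is eventually constant.

We obtain bounded rows $x_0,\dots,x_n$, with $n\in\{n'-1,n'\}$, which solve (A2) by averaging. Row $l$ consists of cells of round $EL^2+l$, except that all cells to the left of one fixed boundary may be one round behind. Cell $i-m$ has become column $0$ of row $n$. The rows have two properties.

- Every cell of the rows $1,\dots,n$ satisfies (A11).
- The function $Y(\xi)=Lx_0(L\xi)/A-N\Pi_0(\xi)$ satisfies $|Y|\le B+1$. The firing cells follow the schedule for this $Y$, up to shifts of at most two rows.

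The second property holds because row $0$ differs from the data in (D3) by $O(\gamma)$.

We show that, for large $L$, any such rows make $x_n|_{\mathcal C}+ENA/L$ an admissible datum, with $B_1/2$ in place of $B_1$. This margin absorbs the convergence of the weights, so (∗) then holds far along the sequence, which is a contradiction. Below, $o(1)$ refers to $L\to\infty$, uniformly over all such rows.

*Step 2: the sources.* Let the pulses lie at $(n_\iota,s_\iota)$. By (A11),
$$|r(u_l(s))|\le CL^{-5.2}+C\sum_{n_\iota\le l}\langle l-n_\iota,s-s_\iota\rangle^{-5.2}.\tag{A13}$$
For every fixed $d_0$, we also have
$$u_{n_\iota+l}(s_\iota+s)=U_l(s)+o(1)\qquad\text{for }\langle l,s\rangle\le d_0,\ \ n_\iota+l\le n.\tag{A14}$$
For $l=0$ this is (A11). The next $cL^2$ cells of the column are quiet. So (A14) follows by induction on $l$, from compactness and the uniqueness of $J$-valued solutions of (A5).

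*Step 3: condition (D1).* We claim that, on column $0$ of row $n$,
$$|u_n|\le Cd^{-3}.\tag{A15}$$
Outside the start-up case, the first term of (A4) is $O(n^{-1}L^{-1})=O(L^{-3})$.

In the start-up case, $x_0-\chi$ vanishes on round $-1$. On round $0$ it is a $J$-valued solution of (A5) with $f=\chi''$, either on $\mathbb R$ or on a half-line with $\alpha=0$ at its end. The maximum principle gives $x_0=\chi+O(L^{-3})$. This proves (A15) if $n=0$. If $n\ge1$, it again bounds the first term of (A4) by $O(L^{-3})$.

The constant in (A13) contributes $O(L^{-5.2}\log L)$ to (A4). By Lemma A.1(c), each pulse contributes at most $C\langle n-n_\iota,s-s_\iota\rangle^{-3}$. A column has at most $2N+2$ pulses, and those of column $j\ne0$ are at distance at least $|j|L/4$. Summation proves (A15).

Now $f=x_n''=g(u_n)$. Choose $d_0$, independent of $L$, so large that (A15) gives $|f|\le\frac12B_1d^{-2.8}$ where $d\ge d_0$. Where $d\le d_0$, the same bound follows from (A14) and the choice of $B_1$. The values of $f$ lie in $g(J)$ by (A11) and the loop condition. Finally, $x_n=O(L^2)$, while $x_n''$, $u_n$ and $u_n''$ are $O(1)$ on the cell. Hence $x_n'=O(L^2)$ and $\operatorname{Lip}f=O(1)$.

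*Step 4: comparison with the heat equation.* Let $X$ be given by (A9), with the function $Y$ above and the pulses present in the rows. Suppose $n\ge L^2/9$ and $\langle n-n_\iota,s-s_\iota\rangle\ge cL$ for all pulses. For $(\phi,k)=(\delta,0),(q,3),(q,4)$ and $t=n/L^2+O(L^{-2})$, we claim
$$L^{k+1}\partial^k(\phi*x_n)(s)=A\Big(\int\phi\Big)\,\partial_\xi^kX(t,s/L)+o(1).\tag{A16}$$
Use (A3). By Lemma A.1(b), its first term gives the first two terms of (A9).

Sources at points $(l,s')$ with $\langle n-l,s-s'\rangle\le cL/2$ are $O(L^{-5.2})$ by (A13). By Lemma A.1(a), they contribute
$$O\Big(L^{-5.2}\sum_{l\le n}l^{-k/2}\Big)=o(L^{-k-1}).$$

For all other sources, Lemma A.1(b) applies. Outside the $d_0$-neighborhoods of the pulses, (A13) bounds their mass per column by $C(d_0^{-2.2}+L^{-2.2})$. By (A14), each complete neighborhood has mass $A+O(d_0^{-3})+o(1)$. A neighborhood is incomplete only if its pulse is at most $d_0^2$ rows old, and such pulses contribute $o(1)$ to both sides of (A16).

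Letting $L\to\infty$ and then $d_0\to\infty$ proves (A16). Time shifts of size $O(L^{-2})$ are harmless, because $\Gamma$ is smooth away from the origin.

*Step 5: conditions (D2) and (D3).* If cell $i$ is firing, Step 4 applies throughout its target. Since $q$ is even, $D=-\partial^3(q*x_n)+O(\mathrm e^{-L/4})$ in $C^1$ there. Thus
$$L^4D=-A\|q\|_1\,\partial_\xi^3X+o(1),\qquad L^5D'=-A\|q\|_1\,\partial_\xi^4X+o(1),$$
and Lemma A.3(a) gives (D2).

If cell $i$ lies in round $(E+1)L^2$, then (A16) with $k=0$, $t=1$ and Lemma A.3(b) give (D3). ∎

### 7. Counting Solutions

Let $\varepsilon$ be small and $\sqrt\varepsilon\,\tau$ large. For every choice of the bits, Parts 5 and 6 give a solution of (3) on a half-line with $|p|\le2L^3$. Hence $|I-I_0|\le C\sqrt\varepsilon$, where $C$ may now depend on $L$. Given bits for all epochs $E\in\mathbb Z$, start the construction at earlier and earlier epochs and shift time accordingly. Since (3) is autonomous, a subsequence converges to an entire solution that realizes these bits.

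Because $\int_0^{\max q}g=0$, there is $u_*\in(0,\max q)$ with $g'(u_*)<0$. This point has positive distance from $J+2\pi\mathbb Z$. By (A11), $x(s)-x(s-T)$ passes through $u_*$ in every firing cell and stays in $J$ in every quiet cell.

The cells of the optional pulses are fixed in advance. So two solutions with different bits have, at some time in the corresponding cell, phase lags $\theta-\theta_\tau$ that differ modulo $2\pi$ by at least a fixed amount. Their angles then differ by at least half that amount, either at that time or one delay earlier.

An epoch lasts a time $L^2\tau$ and carries $m$ free bits. The entropy is therefore at least
$$\frac{m\log2}{L^2\tau}=\frac{\nu\log2}{L^3}\ge c\sqrt\varepsilon .$$
This proves Theorem III.1. ∎
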